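\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,enumerate,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\bC}{{\bf C}}\newcommand{\bD}{{\bf D}}\newcommand{\bG}{{\bf G}}
\newcommand{\bI}{{\bf I}}\newcommand{\bK}{{\bf K}}\newcommand{\bM}{{\bf M}}
\newcommand{\bQ}{{\bf Q}}\newcommand{\bR}{{\bf R}}\newcommand{\bT}{{\bf T}}
\newcommand{\bU}{{\bf U}}\newcommand{\bW}{{\bf W}}\newcommand{\bX}{{\bf X}}
\newcommand{\hP}{\hat{\bf P}}\newcommand{\bPi}{{\bf\Pi}}\newcommand{\bDe}{{\bf\Delta}}
\newcommand{\bb}{{\bf b}}\newcommand{\be}{{\bf e}}\newcommand{\bff}{{\bf f}}
\newcommand{\bg}{{\bf g}}\newcommand{\bh}{{\bf h}}\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}\newcommand{\bx}{{\bf x}}\newcommand{\bal}{{\pmb\alpha}}
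\newcommand{\one}{{\bf 1}_N}\newcommand{\rc}{\rho_{\rm cr}}
\newcommand{\as}{\stackrel{\rm a.s.}\longrightarrow}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Minimum Variance Portfolio Optimization Below\\the Existence Threshold of the Shrinkage Tyler Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $N$ assets and $n<N$ observations, the shrinkage Tyler estimator exists only for shrinkage intensities $\rho>1-n/N$, and robust minimum variance portfolios are calibrated in that range. We study what lies below it. For every linearly independent sample, the estimating equation still has a canonical solution there, which is indefinite and is found by a convex program. For elliptical returns with arbitrary radii, we determine the limiting risk of the resulting portfolio uniformly on $\rho\in[0,1]$. The risk formula of Yang, Couillet and McKay remains valid past the existence threshold, down to an explicit critical value. Below that value Tyler's weights freeze at the edge of the spectrum, a vanishing fraction of the eigenvalues carries a macroscopic part of the trace, and the risk diverges. A data-driven search over $[0,1]$ attains the oracle risk. For every limiting ratio $N/n>1$, the portfolio so obtained can have a risk lower, by an arbitrarily large factor, than that of every positive definite rotation-equivariant covariance estimator.
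\end{abstract}

\section{Introduction}
The global minimum variance portfolio (GMVP) depends on the asset returns only through their covariance matrix. When there are more assets than observations, the sample covariance matrix (SCM) is singular and must be modified before a portfolio can be formed.

One approach shrinks the SCM linearly towards the identity \cite{LW04}. A second replaces its eigenvalues by clipped or nonlinearly shrunk values \cite{Laloux,LW17}. Both produce positive definite, rotation-equivariant estimates. A third gives up equivariance and corrects the leading eigenvector \cite{GPS}. More recently, Chang, Ding, Shi and Zhang \cite{Chang} studied the limit of vanishing linear shrinkage, which is the portfolio of smallest norm with zero in-sample variance.

For impulsive returns, Yang, Couillet and McKay \cite{YCM} proposed a portfolio based on the shrinkage version \cite{AS,Pascal} of Tyler's estimator \cite{Tyler}. For zero-mean samples $\bx_1,\dots,\bx_n\in\mathbb R^N$, this estimator $\hat\bC_{\rm ST}(\rho)$ is the positive definite solution of
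\begin{align}\label{eq:ST}
\hat\bC=(1-\rho)\frac1n\sum_{t=1}^n\frac{\bx_t\bx_t^T}{\frac1N\bx_t^T\hat\bC^{-1}\bx_t}+\rho\bI_N .
\end{align}
They found a deterministic equivalent and a consistent estimator of the realized risk, and used the latter to choose $\rho$. No positive definite solution exists for $\rho\le1-n/N$ \cite{Pascal,Sun}. Accordingly, the search in \cite{YCM} stops short of this threshold, and the random matrix analyses of the estimator \cite{CM,RKN} also stay above it. With $3000$ assets and $60$ observations, this confines $\rho$ to $(0.98,1]$.

The risk formula of \cite{YCM}, however, has no singularity at the threshold. In the one-factor model simulated in that paper, with the dimensions just quoted, its value at $\rho=0.92$ is almost four times smaller than anywhere in the admissible range (see Section \ref{sec:comp}). Is there a portfolio, obtained from (\ref{eq:ST}), that achieves this risk, and how far down can $\rho$ be taken?

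This paper answers both questions. Below the threshold, (\ref{eq:ST}) has exactly one solution that is negative definite on the span of the data (Theorem \ref{th:exist}). Its portfolio obeys the risk formula of \cite{YCM} down to a critical value $\rc$, which is approximately $1-\sqrt{n/N}$ when the bulk of the population spectrum is flat. At $\rc$ a phase transition occurs, and the risk diverges for all smaller $\rho$ (Theorems \ref{th:risk} and \ref{th:phase}). The risk estimator of \cite{YCM} extends to both phases, so $\rc$ need not be known (Theorem \ref{th:est}). The gain over all positive definite rotation-equivariant estimators is unbounded (Theorem \ref{th:gain}).

The reason for the gain is known from regression, where a negative ridge penalty can be optimal \cite{Kobak,WuXu,TB} and can be selected by cross-validation \cite{PWRT}. The closest result is that of Patil, Du and Tibshirani \cite{PDT}, who obtain the risk for a prescribed scalar penalty down to the spectral edge, for data with independent components. That theory does not cover elliptical returns. Indeed, we show that for Student returns the corresponding negative loading of the SCM gains nothing (Proposition \ref{prop:scm}). In (\ref{eq:ST}) the penalty consists of $n$ data-dependent loadings, and below the threshold they lose the monotonicity on which the analysis in \cite{CM} rests. We control them by convexity instead. The transition that we prove resembles the condensation studied in the physics of spin glasses with many spin components \cite{Hastings,AM}.

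\textit{Notations:} Matrices and vectors are set in bold, $\one$ is the all-ones vector and $\be=\one/\sqrt N$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, $\circ$ is the entrywise product, and $\succ$ is the positive definite order. We write $\lambda_1(\cdot)$ for the smallest eigenvalue and $a_N\asymp b_N$ for $a_N-b_N\to0$.

\section{Data model and problem formulation}
The returns follow the model of \cite{YCM},
\begin{align}\nonumber
\bx_t={\pmb\mu}+\sqrt{\tau_t}\,\bC_N^{1/2}{\bf y}_t,\qquad t=1,\dots,n,
\end{align}
where $\bC_N\succ{\bf0}$ and the ${\bf y}_t$ are independent and uniform on the sphere of radius $\sqrt N$. Unless stated otherwise, the $\tau_t$ are arbitrary positive random variables. We take the mean to be known and set ${\pmb\mu}={\bf0}$. An unknown mean is treated in Corollary \ref{cor:mean}. Write
$$\bX=[\bx_1,\dots,\bx_n],\qquad\bU=\bX/\sqrt N,\qquad\bG=\bU^T\bU,\qquad c_N=N/n>1 .$$

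A portfolio is a vector $\bh$ with $\bh^T\one=1$, and its realized risk is $\sigma^2(\bh)=\bh^T\bC_N\bh$. The plug-in portfolio of an estimate $\hat\bC$ is $\bh[\hat\bC]=\hat\bC^{-1}\one/(\one^T\hat\bC^{-1}\one)$. This definition does not require $\hat\bC$ to be positive definite. When the denominator of a portfolio vanishes, we set its risk to $+\infty$. Our aim is to define the portfolio associated with (\ref{eq:ST}) for every $\rho\in[0,1]$, to find its risk, and to minimize that risk from the data.

\section{Extended estimator and portfolio design}
\subsection{The fixed-point equation below the threshold}
We work with one unknown weight per observation, as in \cite{CM,ZCS}. For $\rho\in[0,1]$ put $\theta=(1-\rho)c_N$, so that the threshold corresponds to $\theta=1$. We seek $\bQ=\diag(q_1,\dots,q_n)\succ{\bf0}$ such that
\begin{align}\label{eq:Q}
\bK\triangleq\theta\bG+(1-\theta)\bQ\succ{\bf0},\qquad[\bK^{-1}(\bG-\bQ)]_{tt}=0\quad(t=1,\dots,n),
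\end{align}
and we set
\begin{align}\label{eq:P}
\hP(\rho)=\bI_N-\theta\bU\bK^{-1}\bU^T,\qquad\hat\bh(\rho)=\frac{\hP(\rho)\one}{\one^T\hP(\rho)\one}.
\end{align}

\begin{theorem}\label{th:exist}
Let $\bx_1,\dots,\bx_n$ be linearly independent, with span $\mathcal S$. For each $\rho\in[0,1]$, (\ref{eq:Q}) has exactly one solution. The matrix $\hP(\rho)$ is real-analytic in $\rho$, has trace $\rho N$, and is unchanged if the $\bx_t$ are multiplied by nonzero scalars. Moreover:
\begin{enumerate}[a.]
\item If $\rho>1-n/N$, then $\rho\hP(\rho)^{-1}=\hat\bC_{\rm ST}(\rho)$.
\item If $\rho=1-n/N$, then $\hP(\rho)$ is the orthogonal projector onto $\mathcal S^\perp$.
\item If $0<\rho<1-n/N$, then $\rho\hP(\rho)^{-1}$ is the only invertible symmetric solution of (\ref{eq:ST}) that is negative definite on $\mathcal S$. The matrix $\bQ$ maximizes the concave function $\log\det\bK+(\theta-1)\log\det\bQ$ subject to $\bQ,\bK\succ{\bf0}$.
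\end{enumerate}
\end{theorem}
\emph{Proof:} See Appendix \ref{app:exist}.

The path $\hat\bh(\rho)$ thus starts at the uniform portfolio, runs through the portfolios of \cite{YCM}, meets the zero variance portfolio of \cite{Chang} at the threshold, and continues. For $\theta=2$, the program in part c has the form used to construct maximum entropy knockoffs \cite{GZ}.

\subsection{Realized risk and the phase transition}
\begin{assumption}\label{ass}\hfill
\begin{enumerate}[a.]
\item $c_N\to c\in(1,\infty)$ as $N,n\to\infty$.
\item The eigenvalues of $\bC_N$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges weakly to a law $\nu$, with mean $\kappa$.
\end{enumerate}
\end{assumption}

For $\rho\in(0,1]$, define $\gamma>0$ and $\chi$ by
\begin{align}\nonumber
1=\int\frac{s\,\nu(ds)}{\gamma\rho+(1-\rho)s},\qquad\chi=c\int\frac{(1-\rho)^2s^2\,\nu(ds)}{(\gamma\rho+(1-\rho)s)^2}.
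\end{align}
For $\rho<1$ it is convenient to use $\ell=\gamma\rho/(1-\rho)$ and a third parameter $z$:
\begin{align}\label{eq:param}
1-\rho=\int\frac{s\,\nu(ds)}{s+\ell},\qquad\chi=c\int\frac{s^2\,\nu(ds)}{(s+\ell)^2},\qquad z\triangleq\ell\left(1-\rho-\frac1c\right).
\end{align}
As $\rho$ increases from $0$ to $1$, $\ell$ increases from $0$ to $\infty$ and $\chi$ decreases from $c$ to $0$. Let $\rc$ be the point where $\chi=1$, and let $\ell_{\rm cr}$ and $z_-$ be the values of $\ell$ and $z$ there. Since $c(1-\rho)^2\le\chi<c(1-\rho)$,
$$1-\frac1{\sqrt c}\le\rc<1-\frac1c,$$
with equality on the left when $\nu$ is a point mass. In particular $z_->0$. With ${\bf A}=\frac{1-\rho}\gamma\bC_N+\rho\bI_N$, put
\begin{align}\label{eq:bar}
\bar\sigma^2(\rho)=\frac1{1-\chi}\,\frac{\one^T{\bf A}^{-1}\bC_N{\bf A}^{-1}\one}{(\one^T{\bf A}^{-1}\one)^2}\quad(\rho>\rc),\qquad\bar\sigma^2(\rho)=+\infty\quad(\rho\le\rc).
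\end{align}
The first expression is the one obtained in \cite[Theorem 1]{YCM} for $\rho\ge1-c^{-1}+\varepsilon$. It is of order $1/N$, so we rescale by $N$. We compare reciprocals in order to cover both phases at once.

\begin{theorem}\label{th:risk}
Under Assumption \ref{ass},
$$\sup_{\rho\in[0,1]}\left|\frac1{N\sigma^2(\hat\bh(\rho))}-\frac1{N\bar\sigma^2(\rho)}\right|\as0 .$$
\end{theorem}
\emph{Proof:} See Appendix \ref{app:risk}.

To describe what happens at $\rc$, note that for $\theta>0$,
\begin{align}\label{eq:D}
\hP(\rho)=\bI_N-\bU(\bG-\bD)^{-1}\bU^T,\qquad\bD=\diag(d_1,\dots,d_n)\triangleq\frac{\theta-1}\theta\bQ .
\end{align}
Thus $d_t/G_{tt}$ is the fraction removed from the $t$th diagonal entry of the Gram matrix. It is positive exactly below the threshold.

\begin{theorem}\label{th:phase}
Under Assumption \ref{ass}, the following hold almost surely.
\begin{enumerate}[a.]
\item For $\rc<\rho<1$, $\max_t|d_t/G_{tt}-z/\kappa|\to0$.
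\item For $0\le\rho\le\rc$, $\frac1n\sum_t(d_t/G_{tt}-z_-/\kappa)^2\to0$. The eigenvalue distribution of $\hP(\rho)$ converges weakly to a law that is the same for all such $\rho$ and has mean $\rc$.
\end{enumerate}
\end{theorem}
\emph{Proof:} See Appendix \ref{app:phase}.

Below $\rc$ the loadings therefore stop responding to $\rho$. Since $\hP(\rho)\preceq\bI_N$ and its trace is exactly $\rho N$, the remaining trace $-(\rc-\rho)N$ is carried by a vanishing fraction of large negative eigenvalues.

\subsection{Risk estimation and calibration over the whole range}
Define the observable quantity
\begin{align}\label{eq:est}
\hat\sigma_{\rm sc}^2(\rho)=\left(\frac{c_N}n\sum_{t=1}^n\frac{q_t}{G_{tt}}\right)\frac{\one^T\bU\bK^{-1}\bQ\bK^{-1}\bU^T\one}{(\one^T\hP(\rho)\one)^2}.
\end{align}
For $1-n/N<\rho<1$, this is the estimator of \cite[Theorem 2]{YCM} with known mean, rewritten by means of (\ref{eq:B}) and (\ref{eq:Binv}) below. In this form it makes sense on all of $[0,1]$.

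\begin{theorem}\label{th:est}
Under Assumption \ref{ass},
$$\sup_{\rho\in[0,1]}\left|\frac1{N\kappa\hat\sigma_{\rm sc}^2(\rho)}-\frac1{N\sigma^2(\hat\bh(\rho))}\right|\as0 .$$
\end{theorem}
\emph{Proof:} See Appendix \ref{app:risk}.

\begin{cor}\label{cor:opt}
Under Assumption \ref{ass}, if $\rho^o$ minimizes $\hat\sigma_{\rm sc}^2$ over $[0,1]$, then
$\sigma^2(\hat\bh(\rho^o))\big/\min_{\rho\in[0,1]}\sigma^2(\hat\bh(\rho))\as1$.
\end{cor}
\emph{Proof:} See Appendix \ref{app:cor}.

Subtracting the sample mean would make $\bG$ singular, so we remove an unknown mean differently. Let $\bar\bx$ be the sample mean and let $\hat{\bf s}$ have entries $1/\|\bx_t-\bar\bx\|$. Let $\hat{\bf V}$ consist of the last $n-1$ columns of $\bI_n-2{\bf ww}^T/\|{\bf w}\|^2$, where ${\bf w}=\hat{\bf s}/\|\hat{\bf s}\|+(1,0,\dots,0)^T$. These columns are orthogonal to $\hat{\bf s}$, so $\bX'=\bX\diag(\hat{\bf s})\hat{\bf V}$ does not depend on $\pmb\mu$.

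\begin{cor}\label{cor:mean}
Suppose, as in \cite{YCM}, that the $\tau_t$ are i.i.d., independent of the ${\bf y}_t$, integrable and bounded away from zero. Then, for arbitrary $\pmb\mu$, Theorems \ref{th:risk}--\ref{th:est} and Corollary \ref{cor:opt} hold with $(\bX',n-1)$ in place of $(\bX,n)$.
\end{cor}
\emph{Proof:} See Appendix \ref{app:cor}.

\begin{algorithm}[htb]
\caption{GMVP selection over the whole shrinkage range}
\begin{enumerate}
\item If the mean is unknown, replace $(\bX,n)$ by $(\bX',n-1)$.
\item Solve (\ref{eq:Q}) along $\rho\in[0,1]$, and find a minimizer $\rho^o$ of (\ref{eq:est}).
\item Return the portfolio $\hat\bh(\rho^o)$ given by (\ref{eq:P}).
\end{enumerate}
\end{algorithm}

\section{Performance comparison}\label{sec:comp}
\subsection{The one-factor model}
Let $\bC_N=\bI_N+L\bb\bb^T$ with $\|\bb\|=1$, and put $\omega=L(1-(\bb^T\be)^2)$ and $w=1-\rho$. Here $\nu$ is the point mass at $1$ and $\gamma=1$, so (\ref{eq:bar}) becomes
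\begin{align}\label{eq:onefactor}
N\bar\sigma^2(\rho)=\frac{1-\omega+2\omega w+L(1+\omega w^2)}{(1-cw^2)(1+\omega w)^2},\qquad0\le w<c^{-1/2}.
\end{align}
The synthetic experiment of \cite{YCM} uses factor volatility $0.16$, residual volatility $0.2$, and loadings spread evenly over $[0.5,1.5]$. With $N=3000$ and $n=60$ these give $L\approx2080$, $\omega\approx160$ and $c=50$. On $[0.98,1]$, the minimum of (\ref{eq:onefactor}) is about $119$, reached at the threshold. At $\rho=0.92$ its value is about $31.5$. These numbers are evaluations of the asymptotic formula, not simulations.

\subsection{Positive definite rotation-equivariant estimators}
Call an estimator \emph{positive equivariant} if $\hat\bC(\bX)\succ{\bf0}$ and $\hat\bC({\bf O}\bX)={\bf O}\hat\bC(\bX){\bf O}^T$ for every orthogonal $\bf O$. This class contains linear and nonlinear shrinkage of the SCM, eigenvalue clipping of the SCM, and $\hat\bC_{\rm ST}(\rho)$. The estimator may be designed with knowledge of the eigenvalues of $\bC_N$.

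\begin{theorem}\label{th:gain}
Let the $\tau_t$ be independent of the ${\bf y}_t$, and let $c>1$.
\begin{enumerate}[a.]
\item For every $\Gamma>0$ there are matrices $\bC_N$ satisfying Assumption \ref{ass} such that, for every sequence of positive equivariant estimators,
$$\Pr\left\{\sigma^2(\bh[\hat\bC])\ge\Gamma\,\sigma^2(\hat\bh(\rho^o))\right\}\to1 .$$
\item For $\Gamma=c/20$, one can take a one-factor model.
\end{enumerate}
Both statements also hold with $\inf_{\rho>1-n/N}\sigma^2(\bh[\hat\bC_{\rm ST}(\rho)])$ in place of $\sigma^2(\bh[\hat\bC])$.
\end{theorem}
\emph{Proof:} See Appendix \ref{app:gain}.

In the other direction, Corollary \ref{cor:opt} shows that enlarging the search range costs nothing asymptotically, in any model satisfying Assumption \ref{ass}.

\subsection{Negative loading of the sample covariance matrix}
One could try to obtain these gains with a negative ridge, as in \cite{Kobak,PDT}. This fails whenever the radii can be small, as they can for Student and Laplace returns.

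\begin{prop}\label{prop:scm}
Let Assumption \ref{ass} hold, and let the $\tau_t$ be i.i.d.\ with $\Pr\{\tau_1<\varepsilon\}>0$ for every $\varepsilon>0$. Let $s_+$ be the smallest nonzero eigenvalue of ${\bf S}=\frac1n\bX\bX^T$. Then, almost surely,
$$\liminf_N\ \inf_{0<x<s_+}\frac{\sigma^2(\bh[{\bf S}-x\bI_N])}{\bar\sigma^2(1-c^{-1})}\ge1 .$$
\end{prop}
\emph{Proof:} See Appendix \ref{app:scm}.

\section{Conclusions}
The existence threshold of the shrinkage Tyler estimator limits its use as a covariance matrix, but its portfolio remains usable down to the smaller value $\rc$, where the weights freeze. The additional range can be searched without knowing $\rc$, and it can contain portfolios far better than those of any positive definite rotation-equivariant estimator.

The analysis assumes a bounded population spectrum, as does \cite{YCM}, and it does not give the rate at which the risk diverges below $\rc$. Theorem \ref{th:gain} makes no claim about non-equivariant methods such as \cite{GPS}. The method has not been tested on market data.

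\appendices
\section{Preliminary results}\label{app:pre}
The quantities $\hP$, $q_t/G_{tt}$ and $\hat\sigma^2_{\rm sc}$ are unchanged when the observations are rescaled (Appendix \ref{app:exist}). We may therefore remove the $\tau_t$ and give each ${\bf y}_t$ an independent chi-distributed length. In all appendices except Appendix \ref{app:exist}, we take
$$\bU=N^{-1/2}\bC_N^{1/2}{\bf\Xi},\qquad{\bf\Xi}\text{ with i.i.d.\ standard Gaussian entries}.$$
The centered data matrix is then $\sqrt N\bU\bDe$, where $\bDe=\diag(r_t)$ and $\max_t|r_t^2/\tau_t-1|\to0$ a.s. We write $\bC=\bC_N$ and
$$\bR_z=(\bG-z\bI)^{-1},\quad\bT_z=\bI-\bU\bR_z\bU^T,\quad\bg=\bU^T\be,\quad\|\bv\|_C^2=\bv^T\bC\bv,\quad J(\bv)=\frac{(\be^T\bv)^2}{\|\bv\|_C^2}.$$
The portfolio proportional to $\bv$ has $1/(N\sigma^2)=J(\bv)$. Similarly, put $\bar J(\rho)=1/(N\bar\sigma^2(\rho))$.

By (\ref{eq:param}), $dz/d\ell=(\chi-1)/c$. Hence $\ell\mapsto z$ is a decreasing bijection from $(\ell_{\rm cr},\infty)$ onto $(-\infty,z_-)$, with an analytic inverse. We use it to regard $\ell$ and $\chi$ as functions of $z<z_-$. A sequence of diagonal $n\times n$ matrices $\bf E$ is called \emph{negligible} if $\|{\bf E}\|=O(1)$ and $\frac1n\tr{\bf E}^2\to0$.

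\begin{lemma}\label{lem:rmt}
Let Assumption \ref{ass} hold, and let $\bv,\bv'$ be deterministic sequences of unit vectors. Almost surely:
\begin{enumerate}[(i)]
\item $\|\bG\|=O(1)$, and the eigenvalue distribution of $\bG$ converges to a law $F$ with mean $\kappa$. Also $\lambda_1(\bG)\to z_-=\min\operatorname{supp}F$, and $m(z)\triangleq\int(y-z)^{-1}F(dy)=c/\ell$ for $z<z_-$.
\item $\|\bg\|^2\asymp\be^T\bC\be/c$. For all $z<z_-$, with $\psi=\be^T\bC(\bC+\ell\bI)^{-2}\be$,
$$\bv^T\bT_z\bv'\asymp\ell\,\bv^T(\bC+\ell\bI)^{-1}\bv',\qquad\|\bT_z\be\|_C^2\asymp\frac{\ell^2\psi}{1-\chi},\qquad\|\bR_z\bg\|^2\asymp\frac{c\,\psi}{1-\chi}.$$
\item $\max_t|[f(\bG)]_{tt}-\int f\,dF|\to0$ for every $f$ continuous on a neighborhood of $[z_-,\infty)$.
\item Let ${\bf r}_{t,z}$ be the $t$th column of $\bR_z$ with its $t$th entry set to zero. For all $z<z_-$ and all negligible $\bf E$, which may depend on the realization,
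$$\max_t\|{\bf E}{\bf r}_{t,z}\|+\|{\bf E}\bR_z\bg\|+\|{\bf E}\bR_z^2\bg\|+\|{\bf E}\bR_0\bU^T\bC\bT_0\be\|\to0 .$$
\end{enumerate}
These properties persist if $\bU$ is replaced by any $\bU'$ with $\|\bU'-\bU\|\to0$.
\end{lemma}
\emph{Proof:} Parts (i) and (ii) collect known results. By \cite{SB}, $F$ exists and $z=-1/m+\int s(1+sm/c)^{-1}\nu(ds)$ for $z<0$, which is (\ref{eq:param}) with $m=c/\ell$. By \cite[Theorem 1.2]{BS}, for $c>1$ the smallest eigenvalue of $\bG$ converges to the left endpoint of $F$, and this endpoint is the maximum over $m>0$ of the same expression, namely $z_-$. The bound on $\|\bG\|$ is standard. The mean of $F$ and the equivalent of $\|\bg\|^2$ follow from the law of large numbers.

For $z<0$ we have $\bT_z=-z(\bU\bU^T-z\bI)^{-1}$. The first displayed equivalent in (ii) is then \cite[Theorem 1]{RM}. The second is the bias formula of \cite[Proposition 1]{PDT}, with signal $\be$, no noise, no distribution shift, and ridge penalty $-cz$. (The extreme singular values of $\bU$ and these resolvent functionals are Lipschitz in $\bU$, so Gaussian concentration gives almost sure convergence however the matrices for different $N$ are coupled.) The functions involved are analytic and, for large $N$, locally uniformly bounded on $\{{\rm Re}\,z<z_-\}$. Pass to subsequences along which the spectral measures of $\bC$ at the given vectors converge. Vitali's theorem then extends the equivalents to all $z<z_-$ and allows them to be differentiated. The third equivalent follows from $\|\bR_z\bg\|^2=-\frac d{dz}\be^T\bT_z\be$.

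For (iii), note that $\bU{\bf O}$ has the law of $\bU$ for orthogonal $\bf O$. So $[f(\bG)]_{tt}$ is distributed as the quadratic form of $f(\bG)$ at an independent uniform unit vector. For polynomial $f$, the claim follows from concentration on the sphere and a union bound. Uniform approximation gives the general case.

For (iv), the same invariance shows that each vector $\bf w$ multiplied by $\bf E$ has a uniformly distributed direction, in $\mathbb R^n$ or in a coordinate hyperplane. Represent this direction by a normalized Gaussian vector. Moment bounds for i.i.d.\ sums then give $\sum_sw_s^4\le4\|{\bf w}\|^4/n$ with probability $1-O(n^{-3})$. By the Borel--Cantelli lemma, for each rational $z$ this holds for all the vectors and all large $N$. Then
$$\|{\bf Ew}\|^2\le(\tr{\bf E}^4)^{1/2}\Big(\sum_sw_s^4\Big)^{1/2}\le2\left(\tfrac1n\tr{\bf E}^4\right)^{1/2}\|{\bf w}\|^2\to0 .$$
Norm continuity of $\bR_z$ extends this to every $z<z_-$. The last assertion of the lemma also follows from norm continuity. \hfill$\blacksquare$

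\section{Proof of Theorem \ref{th:exist}}\label{app:exist}
Put $\bW=\bQ^{1/2}\bK^{-1}\bQ^{1/2}$ and $F_t=[\bK^{-1}(\bG-\bQ)]_{tt}$. From $\bK=\bQ+\theta(\bG-\bQ)=\bG-(1-\theta)(\bG-\bQ)$ we get
\begin{align}\label{eq:equiv}
W_{tt}=1-\theta F_t,\qquad[\bK^{-1}\bG]_{tt}=1+(1-\theta)F_t .
\end{align}

\emph{Existence and uniqueness.} The only solution is $q_t=G_{tt}$ if $\theta=0$, and $q_t=1/[\bG^{-1}]_{tt}$ if $\theta=1$. For other $\theta$, write $q_t=\exp(p_t)$ and consider
$$\Phi({\bf p})=\sum_tp_t+\frac1{\theta-1}\log\det\bK\qquad\text{on }\Omega=\{{\bf p}:\bK\succ{\bf0}\}.$$
If $\theta<1$, then $\Omega=\mathbb R^n$. If $\theta>1$, then $\Omega$ is open and nonempty, and it is convex because the exponential is convex. Differentiation gives
$$\partial_t\Phi=1-W_{tt}=\theta F_t,\qquad\nabla^2\Phi=-\bW\circ\big(\bI+(\theta-1)\bW\big).$$
Both factors of the entrywise product are positive definite. For $\theta<1$ this uses $\bK\succ(1-\theta)\bQ$. By Schur's product theorem, $\Phi$ is strictly concave.

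Its superlevel sets are compact. For $\theta>1$, both $\bQ$ and $\bK$ are bounded on $\Omega$, so $\Phi\to-\infty$ when either approaches singularity. For $\theta<1$,
$$\Phi({\bf p})\le\sum_t\Big[p_t-\frac1{1-\theta}\log\big(\theta\lambda_1(\bG)+(1-\theta)\exp(p_t)\big)\Big],$$
and each summand is bounded above and tends to $-\infty$ as $|p_t|\to\infty$. Hence $\Phi$ has exactly one critical point, its maximizer. This also proves the variational claim in part c.

\emph{Analyticity, trace and invariance.} At the solution, the Jacobian of $(F_t)$ with respect to $\bf p$ is $-\theta^{-1}\bW\circ(\bI+(\theta-1)\bW)$ for $\theta>0$, and $-\bI$ for $\theta=0$. It is invertible, so the analytic implicit function theorem applies. By (\ref{eq:equiv}), $\tr\hP=N-\theta n=\rho N$. Replacing $\bU$ by $\bU\bDe$, with $\bDe$ diagonal and invertible, replaces $\bG,\bQ,\bK$ by $\bDe\bG\bDe,\bDe\bQ\bDe,\bDe\bK\bDe$. This leaves $\hP$, $q_t/G_{tt}$ and (\ref{eq:est}) unchanged.

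\emph{Parts a--c.} Part b and the case $\theta=0$ are immediate, so let $\theta\notin\{0,1\}$ and $\rho>0$. With ${\bf B}=\hat\bC/\rho$ and $\bu_t=\bx_t/\sqrt N$, equation (\ref{eq:ST}) reads ${\bf B}=\bI+\theta\sum_t\bu_t\bu_t^T/(\bu_t^T{\bf B}^{-1}\bu_t)$. Equivalently, for some invertible diagonal $\bQ$,
\begin{align}\label{eq:B}
{\bf B}=\bI+\frac\theta{1-\theta}\bU\bQ^{-1}\bU^T,\qquad\bu_t^T{\bf B}^{-1}\bu_t=(1-\theta)q_t .
\end{align}
A matrix $\bf B$ of this form is the identity on $\mathcal S^\perp$ and satisfies $(1-\theta){\bf B}\bU=\bU\bQ^{-1}\bK$. So it is invertible exactly when $\bK$ is, and then
\begin{align}\label{eq:Binv}
{\bf B}^{-1}=\bI-\theta\bU\bK^{-1}\bU^T,\qquad{\bf B}^{-1}\bU=(1-\theta)\bU\bK^{-1}\bQ .
\end{align}
The second condition in (\ref{eq:B}) becomes $[\bG\bK^{-1}]_{tt}=1$, that is, $F_t=0$. If $(1-\theta){\bf B}$ is positive definite on $\mathcal S$, then (\ref{eq:B}) forces $\bQ\succ{\bf0}$. Given $\bQ\succ{\bf0}$, the eigenvalues of $(1-\theta){\bf B}$ on $\mathcal S$ are those of $\bQ^{-1}\bK$, which are all positive exactly when $\bK\succ{\bf0}$. Thus the solutions of (\ref{eq:ST}) with $(1-\theta)\hat\bC$ positive definite on $\mathcal S$ correspond exactly to the solutions of (\ref{eq:Q}). \hfill$\blacksquare$

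We record two consequences of (\ref{eq:Q}):
\begin{align}\label{eq:bound}
q_t[\bK^{-1}]_{tt}=1,\qquad0<q_t\le G_{tt}.
\end{align}
The first is (\ref{eq:equiv}). For $\theta>0$, the second follows from $q_t=1/[\bK^{-1}]_{tt}\le K_{tt}=q_t+\theta(G_{tt}-q_t)$.

\section{Proof of Theorem \ref{th:phase}}\label{app:phase}
Fix a realization for which Lemma \ref{lem:rmt} holds. To obtain uniformity later, let $\rho_N\to\rho\in[0,1]$ along any subsequence. The matrices $\bQ,\bK,\bD$ are evaluated at $\rho_N$, with $\theta_N=(1-\rho_N)c_N$. The scalars $\theta=(1-\rho)c$, $\gamma$, $\ell$ and $\bar q\triangleq\rho\gamma$ refer to the limit. For $\rc<\rho<1$, (\ref{eq:param}) and Lemma \ref{lem:rmt}(i) give
\begin{align}\label{eq:rel}
\bar q=\frac{\theta\ell}c,\qquad z=\frac{\theta-1}\theta\bar q,\qquad\bar q\,m(z)=\theta,\qquad z\,m(z)=\theta-1 .
\end{align}

\begin{lemma}\label{lem:w}
If $\rho>\rc$, then $\|\bQ-\bar q\bI\|\to0$. If $\rho\le\rc$, then $\bD-z_-\bI$ is negligible.
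\end{lemma}
\emph{Proof:} By (\ref{eq:bound}), $\|\bQ\|=O(1)$.

\emph{Case 1: $\theta<1$.} We use the extremal weight argument of \cite{CM}. The function $f_{\theta,x}(y)=(y-x)/(\theta y+(1-\theta)x)$ is strictly decreasing in $x>0$ for each $y>0$. Moreover $\int f_{\theta,\bar q}\,dF=0$. This follows from (\ref{eq:rel}) if $\theta>0$, and from $\bar q=\kappa$ if $\theta=0$.

Let $x=q_t$ be the largest weight. Then $\bK\preceq\theta_N\bG+(1-\theta_N)x\bI$, so
$$1=x[\bK^{-1}]_{tt}\ge1-\theta_N[f_{\theta_N,x}(\bG)]_{tt}.$$
Hence $[f_{\theta_N,x}(\bG)]_{tt}\ge0$. This also holds if $\theta_N=0$, when $x=G_{tt}$. If $x\ge\bar q+\varepsilon$ infinitely often, Lemma \ref{lem:rmt}(iii) gives $\int f_{\theta,\bar q+\varepsilon}\,dF\ge0$, a contradiction. Reversing the inequalities treats the smallest weight.

\emph{Case 2: $\theta=1$.} Here $\|\bK-\bG\|\to0$, so $q_t=1/[\bK^{-1}]_{tt}\to1/m(0)=\bar q$ uniformly in $t$.

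In the remaining cases $\theta>1$. Put $\delta_N=\theta_N-1\to\delta>0$ and $\bR=(\bG-\bD)^{-1}\succ{\bf0}$. By (\ref{eq:bound}),
$$d_tR_{tt}=\delta_N,\qquad0<d_t\le\|\bG\| .$$
Take any $z\in(0,z_-)$. Since $\bR-\bR_z=\bR(\bD-z\bI)\bR_z$ and both resolvents are positive definite,
$$\sum_t(d_t-z)\left(R_{tt}-[\bR_z]_{tt}\right)=\tr\big[(\bD-z\bI)\bR(\bD-z\bI)\bR_z\big]\ge0 .$$
Substitute $R_{tt}=\delta_N/z-\delta_N(d_t-z)/(zd_t)$ and $[\bR_z]_{tt}=m(z)+o(1)$. This gives
\begin{align}\label{eq:key}
\frac{\delta_N}{\|\bG\|}\,\frac1n\sum_t(d_t-z)^2\le\big(\delta-z\,m(z)\big)\frac1n\sum_t(d_t-z)+o(1).
\end{align}

\emph{Case 3: $\theta>1$ and $\rho>\rc$.} Choose $z$ as in (\ref{eq:rel}), so that $z\,m(z)=\delta$. By (\ref{eq:key}), $\bD-z\bI$ is negligible. We now upgrade this to convergence in norm.

Recall that $1/R_{tt}=\min\{\bv^T(\bG-\bD)\bv:v_t=1\}$. Take for $\bv$ the $t$th column of $\bR_z$ divided by $[\bR_z]_{tt}$. By Lemma \ref{lem:rmt}(iv), uniformly in $t$,
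$$\frac{d_t}{\delta_N}\le\frac1{[\bR_z]_{tt}}-(d_t-z)-\frac{{\bf r}_{t,z}^T(\bD-z\bI){\bf r}_{t,z}}{[\bR_z]_{tt}^2}=\frac z\delta-(d_t-z)+o(1).$$
Hence $\max_td_t\le z+o(1)$. Since $z<z_-$, it follows that $\|\bR\|=O(1)$. The $(t,t)$ entry of the resolvent identity and Lemma \ref{lem:rmt}(iv) now give, uniformly in $t$,
$$R_{tt}-m(z)=R_{tt}(d_t-z)m(z)+o(1)=(\delta-zR_{tt})m(z)+o(1).$$
Thus $(1+\delta)(R_{tt}-m(z))=o(1)$, and $d_t=\delta_N/R_{tt}\to z$ uniformly in $t$.

\emph{Case 4: $\rho\le\rc$.} For every $z\in(0,z_-)$, (\ref{eq:rel}) gives $0<z\,m(z)<c(1-\rc)-1\le\delta$. We test the constraint $\bD\prec\bG$ on a spectral window at the edge, a device used for random semidefinite programs in \cite{MS}. For $\eta>0$, choose a continuous $f\ge0$ supported in $[z_--\eta,z_-+\eta]$ with $\int f\,dF=1$. Then $\tr[f(\bG)(\bG-\bD)]\ge0$, and Lemma \ref{lem:rmt}(iii) gives $\frac1n\sum_td_t\le z_-+\eta+o(1)$. As $\eta$ is arbitrary, (\ref{eq:key}) yields
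$$\limsup_N\frac1n\sum_t(d_t-z)^2\le(z_--z)\limsup_N\|\bG\| .$$
Letting $z\uparrow z_-$ completes the proof. \hfill$\blacksquare$

Since $\max_t|G_{tt}-\kappa|\to0$, Lemma \ref{lem:w} proves the statements on the loadings in Theorem \ref{th:phase}.

For the spectrum, let $\rho\le\rc$. By (\ref{eq:D}), $\hP$ has $N-n$ eigenvalues equal to $1$. The others are $1-1/(1-\lambda)$, where $\lambda$ runs over the eigenvalues of $\bG^{-1/2}\bD\bG^{-1/2}$. This matrix differs from $z_-\bG^{-1}$ by $o(\sqrt n)$ in Frobenius norm, so the two have the same limiting spectrum by the Hoffman--Wielandt inequality. Monotone convergence gives $\int(y-z_-)^{-1}F(dy)=c/\ell_{\rm cr}<\infty$, so $F$ has no atom at $z_-$. The limiting law for $\hP$ therefore puts mass $1-1/c$ at $1$, and mass $1/c$ on the image of $F$ under $y\mapsto-z_-/(y-z_-)$. Its mean is $1-1/c-z_-/\ell_{\rm cr}=\rc$. \hfill$\blacksquare$

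\section{Proof of Theorems \ref{th:risk} and \ref{th:est}}\label{app:risk}
The functions $\bar J$ are equicontinuous on $[0,1]$ as $N$ varies. By compactness, it suffices to show that, along any subsequence with $\rho_N\to\rho$, both $J(\hP\be)$ and $1/(N\kappa\hat\sigma_{\rm sc}^2)$ differ from $\bar J(\rho)$ by $o(1)$. Write
$$\frac1{N\kappa\hat\sigma_{\rm sc}^2}=\frac{(\be^T\hP\be)^2}{H},\qquad H\triangleq\kappa\Big(\frac{c_N}n\sum_t\frac{q_t}{G_{tt}}\Big)\bg^T\bK^{-1}\bQ\bK^{-1}\bg .$$

\emph{The case $\rho=1$.} By Lemma \ref{lem:w}, $\bQ$ and $\bK$ equal $\kappa\bI+o(1)$ in norm, and $\hP=\bI+o(1)$. So $H\asymp c\|\bg\|^2\asymp\be^T\bC\be$, and both claims follow.

\emph{The case $\rc<\rho<1$.} Lemma \ref{lem:w} and (\ref{eq:rel}) give $\hP=\bT_z+o(1)$ and $\bK^{-1}=\theta^{-1}\bR_z+o(1)$ in norm. By Lemma \ref{lem:rmt}(ii),
$$\be^T\hP\be\asymp\ell\,\be^T(\bC+\ell\bI)^{-1}\be,\qquad H\asymp\frac{c\bar q^2}{\theta^2}\|\bR_z\bg\|^2\asymp\frac{\ell^2\psi}{1-\chi}\asymp\|\hP\be\|_C^2 .$$
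Both claims follow, because $\bf A$ is a multiple of $\bC+\ell\bI$ and $\psi$ is bounded away from zero.

\emph{The case $\rho\le\rc$.} Put $\bal=(\bG-\bD)^{-1}\bg$, so that $\hP\be=\be-\bU\bal$. We show that
\begin{align}\label{eq:blow}
\|\bal\|\to\infty,\qquad\bg^T\bal=o(\|\bal\|).
\end{align}
Fix $\eta>0$ and put $z=z_--\eta$. Then $\eta\|\bR_z\|\to1$ and
\begin{align}\label{eq:alpha}
\bal=\bR_z\bg+\bR_z(\bD-z\bI)\bal .
\end{align}
By Lemmas \ref{lem:w} and \ref{lem:rmt}(iv), $\|(\bD-z\bI)\bv\|\le\eta\|\bv\|+o(1)$ for $\bv=\bR_z\bg$ and for $\bv=\bR_z^2\bg$. Taking the inner product of (\ref{eq:alpha}) with $\bR_z\bg$ gives
$$\|\bR_z\bg\|^2\le\big(\|\bR_z\bg\|+\eta\|\bR_z^2\bg\|+o(1)\big)\|\bal\|\le\big(2\|\bR_z\bg\|+o(1)\big)\|\bal\| .$$
Hence $\liminf\|\bal\|^2\ge\liminf c\psi/(4(1-\chi))$. As $\eta\downarrow0$, we have $\chi\uparrow1$ while $\psi$ stays bounded away from zero. This proves the first part of (\ref{eq:blow}).

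Taking the inner product of (\ref{eq:alpha}) with $\bg$ gives
$$|\bg^T\bal|\le\bg^T\bR_z\bg+\big(\eta\|\bR_z\bg\|+o(1)\big)\|\bal\| .$$
For large $N$, $\bg^T\bR_z\bg=1-\be^T\bT_z\be\le1$, and so $\|\bR_z\bg\|^2\le\|\bR_z\|$. Therefore $\limsup|\bg^T\bal|/\|\bal\|\le\sqrt\eta$, which proves the second part.

By (\ref{eq:blow}), $\be^T\hP\be=1-\bg^T\bal=o(\|\bal\|)$, whereas $\|\hP\be\|\ge\lambda_1(\bG)^{1/2}\|\bal\|-1$. Thus $J(\hP\be)\to0$. Furthermore,
$$\bg^T\bK^{-1}\bQ\bK^{-1}\bg=\frac{\bal^T\bD\bal}{\theta_N(\theta_N-1)}=\frac{\bal^T\bG\bal-\bg^T\bal}{\theta_N(\theta_N-1)}\ge\frac{z_-+o(1)}{\theta(\theta-1)}\|\bal\|^2,$$
and $\frac1n\sum_tq_t/G_{tt}$ has a positive limit by Lemma \ref{lem:w}. So $(\be^T\hP\be)^2/H\to0$ as well. \hfill$\blacksquare$

\section{Proof of Corollaries \ref{cor:opt} and \ref{cor:mean}}\label{app:cor}
By Theorem \ref{th:est}, $J(\hP(\rho^o)\be)\ge\max_\rho J(\hP(\rho)\be)-o(1)$. The maximum is at least $J(\be)\ge1/\|\bC\|$, which proves Corollary \ref{cor:opt}.

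For Corollary \ref{cor:mean}, we have almost surely $\|\bar\bx-{\pmb\mu}\|^2\le\|\bG\|\,c_N\frac1n\sum_tr_t^2=O(1)$. Also $\|\bx_t-{\pmb\mu}\|^2=Nr_t^2G_{tt}$, and the $r_t$ are bounded away from zero. So $\hat s_t=(N\kappa\tau_t)^{-1/2}(1+o(1))$ uniformly in $t$.

Let $\bf V$ be constructed like $\hat{\bf V}$, but from the vector $(\tau_t^{-1/2})_t$. The reflection is a Lipschitz function of $\bf w$ on $\|{\bf w}\|\ge1$, so $\|\hat{\bf V}-{\bf V}\|\to0$. Consequently
$$\sqrt\kappa\,\bX'=\bU\,\sqrt{N\kappa}\,\bDe\diag(\hat{\bf s})\hat{\bf V}=N^{-1/2}\bC^{1/2}{\bf\Xi V}+o(1)$$
in norm. Since $\bf V$ is independent of $\bf\Xi$ and has orthonormal columns, $\bf\Xi V$ is a standard Gaussian $N\times(n-1)$ matrix. Hence Lemma \ref{lem:rmt} holds for $\sqrt\kappa\,\bX'$. That lemma is the only probabilistic input to Appendices \ref{app:phase} and \ref{app:risk}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:gain}}\label{app:gain}
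Let $\bPi$ be the projector onto $\mathcal S$, so that $\bT_0=\bI-\bPi$. A positive equivariant $\hat\bC$ commutes with every orthogonal map that fixes $\mathcal S$ pointwise. Up to a positive scalar, therefore, $\hat\bC^{-1}=\bT_0+\bM$, where $\bM\succeq{\bf0}$ is equivariant and has range $\mathcal S$. The portfolio is proportional to
$$\bh_0+\bu,\qquad\bh_0=\bT_0\be\in\mathcal S^\perp,\qquad\bu=\bM\be\in\mathcal S .$$
In both models below, $\bar J$ does not depend on $N$. By Lemma \ref{lem:rmt}(ii), $J(\bh_0)\to J_0\triangleq\bar J(1-1/c)$, and $\|\bh_0\|_C$ has a positive limit. Let $\ell_0$ be the value of $\ell$ at $z=0$.

We will find a constant $J_1$, independent of the estimator, such that
\begin{align}\label{eq:goal}
\Pr\{J(\bh_0+\bu)\le J_1\}\to1,\qquad\Gamma J_1<\max_\rho\bar J(\rho).
\end{align}
Together with Theorem \ref{th:risk} and Corollary \ref{cor:opt}, this proves parts a and b. Applying (\ref{eq:goal}) to $\hat\bC_{\rm ST}(\rho)$ for each fixed $\rho>1-1/c$ gives $\bar J(\rho)\le J_1$. The last assertion of the theorem then follows from the continuity of $\bar J$ and the uniformity in Theorem \ref{th:risk}.

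\begin{lemma}\label{lem:anti}
Let $\bff$ be uniform on the unit sphere of a subspace $\mathcal E$ of dimension $k\to\infty$, independently of a random matrix $\bM$. For deterministic $\be_0$ and $s$, put $\bu=\bM(\be_0+s\bff)$ and $V^2=\|\bM\be_0\|^2+s^2\|\bM\bPi_{\mathcal E}\|_F^2/k$, where $\bPi_{\mathcal E}$ projects onto $\mathcal E$. Then $V=O_P(1)\|\bu\|$.
\end{lemma}
\emph{Proof:} Condition on $\bM$ and assume $V>0$. Write $\bff={\pmb\zeta}/\|{\pmb\zeta}\|$ with $\pmb\zeta$ standard Gaussian in $\mathcal E$, and put $\bu'=\bM(\be_0+s{\pmb\zeta}/\sqrt k)$. Then $\|\bu-\bu'\|=|1-\|{\pmb\zeta}\|/\sqrt k|\,\|s\bM\bff\|=o_P(1)V$. The quantity $\|\bu'\|^2$ is a nonnegative quadratic polynomial in $\pmb\zeta$ with mean $V^2$. By the Carbery--Wright inequality \cite{CW}, it is at most $\varepsilon V^2$ with probability at most an absolute constant times $\sqrt\varepsilon$. \hfill$\blacksquare$

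\subsection{An arbitrary factor $\Gamma$}
Choose $\varepsilon\in(0,1)$ with $(c-1)/(8\varepsilon)>\Gamma$, and put $c'=1+(c-1)/\varepsilon$. Write $\be=(\bff_1+\bff_2)/\sqrt2$ with $\bff_1,\bff_2$ orthonormal. Let $\mathcal E$ be a subspace of dimension $k=\lfloor(1-\varepsilon)n\rfloor$ that contains $\bff_2$ and is orthogonal to $\bff_1$. For a large constant $L$, set
$$\bC=\bI+(L-1)\bPi_{\mathcal E}-(1-L^{-4})\bff_1\bff_1^T .$$
As $L\to\infty$, (\ref{eq:param}) and (\ref{eq:bar}) give, locally uniformly in $\ell>0$,
$$c(1-\rho)\to1-\varepsilon+\frac{\varepsilon c'}{1+\ell},\qquad\frac{\bar J}L\to\frac\varepsilon{2\ell^2}\left(1-\frac{c'}{(1+\ell)^2}\right)_+ .$$
Hence $\ell_0\to c'-1$ and $J_0/L\to\varepsilon/(2c'(c'-1))$. At $\ell=\sqrt{2c'}-1$, the limit of $\bar J/L$ exceeds $\varepsilon/(8c')$. Since $(c'-1)/8>\Gamma$, the constant $J_1=2(J_0+3)$ satisfies the second condition in (\ref{eq:goal}) for large $L$.

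Put $\beta_N=\|\bPi\bff_1\|$. By Lemma \ref{lem:rmt}(ii),
$$\lim_N\beta_N^2=\frac{L^{-4}}{L^{-4}+\ell_0},\qquad\lim_N\|\bh_0\|_C^2\ge\frac{\ell_0^2L}{2(L+\ell_0)^2}.$$
Fix $L$ so large that, in addition, $\lim\beta_N^2<1/2$ and $\lim L\beta_N/\|\bh_0\|_C<1/4$. Since $|\bff_1^T\bu|\le\beta_N\|\bu\|$, we have $\|\bu\|^2\le2\|\bu\|_C^2$ for large $N$. Using also $\bh_0^T\bu=0$ and $\|\bPi_{\mathcal E}\bT_0\bff_1\|=\|\bPi_{\mathcal E}\bPi\bff_1\|\le\beta_N$, we obtain
$$\bh_0^T\bC\bu\ge\frac{L-1}{\sqrt2}\,Y-L\beta_N\|\bu\|,\qquad Y\triangleq\bff_2^T\bT_0\bPi_{\mathcal E}\bu .$$

The law of $(\bT_0,\bM)$ is invariant under rotations of $\mathcal E$. The law of $(Y,\|\bu\|)$ is therefore unchanged if $\bff_2$ is taken uniform on the unit sphere of $\mathcal E$, independently of the data. Given the data, $Y$ then has mean
$$\frac1{\sqrt2\,k}\tr\big[(\bPi_{\mathcal E}\bT_0\bPi_{\mathcal E})(\bPi_{\mathcal E}\bM\bPi_{\mathcal E})\big]\ge0 .$$
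This is where the positivity of the estimator is used. On the sphere, ${\rm Var}(\bff^T\bv)\le\|\bv\|^2/k$ and ${\rm Var}(\bff^T{\bf B}\bff)\le2\|{\bf B}\bPi_{\mathcal E}\|_F^2/k^2$. So the conditional variance of $Y$ is $O(V^2/k)$, with $V$ as in Lemma \ref{lem:anti}, and that lemma gives $Y\ge-o_P(1)\|\bu\|$.

Thus, with probability tending to one, $\bh_0^T\bC\bu\ge-\frac12\|\bh_0\|_C\|\bu\|_C$, and hence
$$\|\bh_0+\bu\|_C^2\ge\tfrac12\left(\|\bh_0\|_C^2+\|\bu\|_C^2\right).$$
Since $(\be^T\bu)^2\le2\|\bu\|_C^2$, the Cauchy--Schwarz inequality gives
$$(\be^T\bh_0+\be^T\bu)^2\le(J(\bh_0)+2)\left(\|\bh_0\|_C^2+\|\bu\|_C^2\right).$$
This proves (\ref{eq:goal}).

\subsection{The one-factor model}
Let $\bC=\bI+L\bb\bb^T$ and $\be=\sqrt a\,\bb+\sqrt{1-a}\,\bff$, where $\bb,\bff$ are orthonormal and $1-a=3c/L$. Then $\omega=3c$ and $\ell_0=c-1$. By (\ref{eq:onefactor}), as $L\to\infty$,
$$LJ_0\to\frac{16(c-1)}{c+3}<16,\qquad L\bar J\big(1-(3c)^{-1/2}\big)\to\frac{(1+\sqrt{3c})^2}3>c .$$
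Fix $L>3c$ such that $LJ_0<16$ and $L\max\bar J>c$, and put $J_1=20/L$.

We have $\bb^T\bu=\sqrt a\,\bb^T\bM\bb+\sqrt{1-a}\,\bff^T\bM\bb$, and the first term is nonnegative. As above, we may take $\bff$ uniform on the unit sphere of $\bb^\perp$. The second term is then $O_P(N^{-1/2})\|\bM\bb\|$, which is $o_P(1)\|\bu\|$ by Lemma \ref{lem:anti}. By Lemma \ref{lem:rmt}(ii), $\bb^T\bh_0$ has a positive limit and $\|\bPi\bff\|^2\to1/c$. Hence $\bh_0^T\bC\bu=L(\bb^T\bh_0)(\bb^T\bu)\ge-o_P(1)\|\bu\|$, so that
$$\|\bh_0+\bu\|_C^2\ge(1-o_P(1))\left(\|\bh_0\|_C^2+L(\bb^T\bu)^2+\|\bu\|^2\right).$$
Apply the Cauchy--Schwarz inequality to $\be^T(\bh_0+\bu)=\be^T\bh_0+\sqrt a\,\bb^T\bu+\sqrt{1-a}\,(\bPi\bff)^T\bu$. This gives
$$J(\bh_0+\bu)\le J_0+\frac aL+\frac{1-a}c+o_P(1).$$
The constant on the right is less than $(16+1+3)/L$, which proves (\ref{eq:goal}) with $\Gamma=c/20$. \hfill$\blacksquare$

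\section{Proof of Proposition \ref{prop:scm}}\label{app:scm}
Take any sequence $x=x_N\in(0,s_+)$ and put ${\bf E}=(x/c_N)\bDe^{-2}$. Then ${\bf0}\prec{\bf E}\prec\bG$, and the portfolio is proportional to $\bv=\be-\bU\bal$ with $\bal=(\bG-{\bf E})^{-1}\bg$. Every diagonal entry of $\bf E$ is at most $\|\bG\|$, so $E_{tt}\le\|\bG\|\min_sr_s^2/r_t^2$. Almost surely, $\min_sr_s^2\to0$ and the empirical law of the $r_t^2$ converges to the law of $\tau_1$, which has no atom at zero. Hence $\bf E$ is negligible.

From $\bal=\bR_0\bg+\bR_0{\bf E}\bal$ we get $\bv=\bh_0-\bU\bR_0{\bf E}\bal$, where $\bh_0=\bT_0\be$. We have $\|\bv\|\ge\|\bh_0\|$, which is bounded away from zero, and $\|\bU\bal\|\le1+\|\bv\|$. So $\|\bal\|=O(\|\bv\|_C)$. Lemma \ref{lem:rmt}(iv) now gives
$$\be^T\bv=\be^T\bh_0+o(\|\bv\|_C),\qquad\bh_0^T\bC\bv=\|\bh_0\|_C^2+o(\|\bv\|_C).$$
The second relation and the Cauchy--Schwarz inequality imply $\|\bv\|_C\ge(1-o(1))\|\bh_0\|_C$. The first then gives $J(\bv)\le J(\bh_0)+o(1)=\bar J(1-1/c)+o(1)$. Since $\bar J(1-1/c)$ is bounded away from zero, the claim follows. \hfill$\blacksquare$

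\begin{thebibliography}{99}
\bibitem{LW04} O. Ledoit and M. Wolf, ``A well-conditioned estimator for large-dimensional covariance matrices,'' \emph{J. Multivariate Anal.}, vol. 88, 2004.
\bibitem{Laloux} L. Laloux, P. Cizeau, M. Potters, and J.-P. Bouchaud, ``Random matrix theory and financial correlations,'' \emph{Int. J. Theor. Appl. Finance}, vol. 3, 2000.
\bibitem{LW17} O. Ledoit and M. Wolf, ``Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks,'' \emph{Rev. Financial Stud.}, vol. 30, 2017.
\bibitem{GPS} L. R. Goldberg, A. Papanicolaou, and A. Shkolnik, ``The dispersion bias,'' \emph{SIAM J. Financial Math.}, vol. 13, 2022.
\bibitem{Chang} J. Chang, Y. Ding, Z. Shi, and B. Zhang, ``Zero variance portfolio,'' arXiv:2602.19462, 2026.
\bibitem{YCM} L. Yang, R. Couillet, and M. R. McKay, ``A robust statistics approach to minimum variance portfolio optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015; arXiv:1503.08013.
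\bibitem{AS} Y. I. Abramovich and N. K. Spencer, ``Diagonally loaded normalised sample matrix inversion (LNSMI) for outlier-resistant adaptive filtering,'' in \emph{Proc. ICASSP}, 2007.
\bibitem{Pascal} F. Pascal, Y. Chitour, and Y. Quek, ``Generalized robust shrinkage estimator and its application to STAP detection problem,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{Tyler} D. E. Tyler, ``A distribution-free M-estimator of multivariate scatter,'' \emph{Ann. Statist.}, vol. 15, 1987.
\bibitem{Sun} Y. Sun, P. Babu, and D. P. Palomar, ``Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms,'' \emph{IEEE Trans. Signal Process.}, vol. 62, 2014.
\bibitem{CM} R. Couillet and M. R. McKay, ``Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators,'' \emph{J. Multivariate Anal.}, vol. 131, 2014.
\bibitem{RKN} E. Romanov, G. Kur, and B. Nadler, ``Tyler's and Maronna's M-estimators: Non-asymptotic concentration results,'' \emph{J. Multivariate Anal.}, vol. 196, 2023.
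\bibitem{Kobak} D. Kobak, J. Lomond, and B. Sanchez, ``The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{WuXu} D. Wu and J. Xu, ``On the optimal weighted $\ell_2$ regularization in overparameterized linear regression,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{TB} A. Tsigler and P. L. Bartlett, ``Benign overfitting in ridge regression,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
\bibitem{PWRT} P. Patil, Y. Wei, A. Rinaldo, and R. J. Tibshirani, ``Uniform consistency of cross-validation estimators for high-dimensional ridge regression,'' in \emph{Proc. AISTATS}, 2021.
\bibitem{PDT} P. Patil, J.-H. Du, and R. J. Tibshirani, ``Optimal ridge regularization for out-of-distribution prediction,'' in \emph{Proc. ICML}, 2024; arXiv:2404.01233.
\bibitem{Hastings} M. B. Hastings, ``Ground state and spin glass phase of the large $N$ infinite range spin glass via supersymmetry,'' \emph{J. Stat. Phys.}, vol. 99, 2000.
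\bibitem{AM} T. Aspelmeier and M. A. Moore, ``Generalized Bose--Einstein phase transition in large-$m$ component spin glasses,'' \emph{Phys. Rev. Lett.}, vol. 92, 2004.
\bibitem{ZCS} T. Zhang, X. Cheng, and A. Singer, ``Mar\v{c}enko--Pastur law for Tyler's M-estimator,'' \emph{J. Multivariate Anal.}, vol. 149, 2016.
\bibitem{GZ} J. R. Gimenez and J. Zou, ``Improving the stability of the knockoff procedure: Multiple simultaneous knockoffs and entropy maximization,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{SB} J. W. Silverstein and Z. D. Bai, ``On the empirical distribution of eigenvalues of a class of large dimensional random matrices,'' \emph{J. Multivariate Anal.}, vol. 54, 1995.
\bibitem{BS} Z. D. Bai and J. W. Silverstein, ``Exact separation of eigenvalues of large dimensional sample covariance matrices,'' \emph{Ann. Probab.}, vol. 27, 1999.
\bibitem{RM} F. Rubio and X. Mestre, ``Spectral convergence for a general class of random matrices,'' \emph{Statist. Probab. Lett.}, vol. 81, 2011.
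\bibitem{MS} A. Montanari and S. Sen, ``Semidefinite programs on sparse random graphs and their application to community detection,'' in \emph{Proc. STOC}, 2016.
\bibitem{CW} A. Carbery and J. Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$,'' \emph{Math. Res. Lett.}, vol. 8, 2001.
\end{thebibliography}
\end{document}
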